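\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\hg}{\widehat g}
\newcommand{\hM}{\widehat M}

\title{Modal-set estimation without tuning:\\ oracle rates and the limits of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modal-set is a connected set, of any shape or dimension, on which a density is locally maximal. The M-cores procedure of Jiang and Kpotufe estimates modal-sets in Hausdorff distance, at a rate that depends on matching a parameter $k$ to the unknown decay of the density. We give a procedure with no tuning parameter. Up to a constant, it attains the M-cores bound for the best $k$, chosen separately for each modal-set, whenever the upper and lower decay bounds around that set are balanced.

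Some such condition is necessary. Suppose the density drops by between $r^\beta$ and $r^\alpha$ at distance $r$ from a modal-set in $\R^d$, $d\ge2$. We find the minimax rate for all $\alpha\le\beta$, and characterize the rate exponents that a single estimator can attain. In particular, the minimax exponents are simultaneously attainable over a closed family of intervals $[\alpha,\beta]$ if and only if any two of the intervals are nested or disjoint.
\end{abstract}

\section{Introduction}

The densest parts of a distribution are often curves, surfaces or solid regions rather than points. Jiang and Kpotufe \cite{JK} call such local maxima \emph{modal-sets}, and estimate them by thresholding a $k$-nearest-neighbor density estimate just below its peaks. Suppose that at distance $r$ from a modal-set $M$, the density lies below its value on $M$ by at least $l_M(r)$ and at most $u_M(r)$. Their main theorem bounds the Hausdorff error by $l_M^{-1}(C\sqrt{\log n/k})$, provided $k$ stays below a limit that depends on $u_M$.

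Using this bound well requires knowing $u_M$. The safe choice $k\asymp\log^2n$ gives only a logarithmic rate. Moreover, all modal-sets share one $k$, so the sharpest of them limits the guarantee for the others. Consider a planar density that decays linearly around one modal-set and quadratically around another. Ignoring logarithms, a value of $k$ that is valid for both gives at best $n^{-1/8}$ for the second set, whose optimal rate is $n^{-1/6}$.

Our first contribution removes both restrictions. We choose a resolution from the data for each modal-set, and obtain the bound of \cite{JK} at the best $k$ for that set (Theorem~\ref{thm:main}). This holds when $l_M$ and $u_M$ are \emph{balanced}, for example when both are of order $r^\alpha$ for an unknown $\alpha>0$. The rate is then $(\log n/n)^{1/(2\alpha+d)}$. We assume nothing about the shape of $M$, and only continuity of the density away from $M$.

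Our second contribution determines what is possible without balance. Let $u_M\asymp r^\alpha$ and $l_M\asymp r^\beta$. When the exponents are known, the rate of optimally tuned M-cores cannot be improved (Theorem~\ref{thm:minimax}). When they are unknown, a polynomial loss can be unavoidable, and we give a necessary and sufficient condition for a family of rate exponents to be attainable (Theorem~\ref{thm:char}). One consequence is a tuning-free estimator with a polynomial rate for every $\alpha\le\beta$.

\subsection*{Related Work}

$\bullet$ Most of the theory concerns point-modes. Dasgupta and Kpotufe \cite{DK} estimate several nondegenerate modes with $k$-NN density estimates. Klemel\"a \cite{Kl} adapts to the smoothness at a single mode. Arias-Castro, Qiao and Zheng \cite{AQZ} adapt to the exponent $\alpha=\beta$ at a global point-mode, with rate $n^{-1/(2\alpha+d)}$. In that special case their rate is better than ours by a logarithmic factor; Theorem~\ref{thm:minimax} shows that the factor is needed for general shapes. Henneuse \cite{He} treats several point-modes of piecewise H\"older densities, with a resolution that depends on the exponent. For general modal-sets, the guarantees we know of are those of \cite{JK} and their extension to cluster-cores in \cite{JJK}. Both take $k$ as an input.

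$\bullet$ The closest adaptive results concern level sets. Singh, Scott and Nowak \cite{SSN} select a histogram resolution and attain the minimax Hausdorff rate up to a slowly diverging factor. They work at a known level below the maximum of the density, with a single exponent, and exclude thin sets. Jiang \cite{Ji} tunes DBSCAN at a known level by estimating a single exponent. In our problem the level is unknown, the set may have empty interior, and the two exponents may differ.

$\bullet$ Several of our tools are borrowed. Finding peaks by inspecting a slightly lower level set follows \cite{KvL,JK}, and thresholding just below a peak is the idea of M-cores. Our selection rule compares resolutions in the manner of Lepski \cite{Le} and Goldenshluger and Lepski \cite{GL}, but replaces their known noise majorant by a discount. Balance plays a role similar to self-similarity for adaptive confidence bands \cite{GN}. The lower bounds use the standard method of mixtures \cite{Ts} and moment-matching priors \cite{LNS}. The difficulty of detecting a faint connected set was studied in \cite{ACHZ}.

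\section{Overview of Results}

\subsection{Basic Setup and Definitions}

Let $X_1,\dots,X_n$, $n\ge3$, be independent draws from a continuous density $f$ on $\R^d$. We write $d(x,A)$ for the Euclidean distance from $x$ to $A$, $B(A,r)=\{x:d(x,A)\le r\}$, $d_H$ for the Hausdorff distance, and $v_d$ for the volume of the unit ball.

\begin{definition}[\cite{JK}]
A nonempty compact connected set $M$ is a {\bf modal-set} if $f$ equals a constant $f_M$ on $M$ and $f<f_M$ on $B(M,r)\setminus M$ for some $r>0$. {\bf Decay bounds} for $M$ are continuous, strictly increasing functions $l_M,u_M$ on an interval $[0,r_M]$, vanishing at $0$, such that
\[
l_M(d(x,M))\le f_M-f(x)\le u_M(d(x,M))\qquad\text{for }x\in B(M,r_M).
\]
\end{definition}

Our results hold for any valid choice of decay bounds. A modal-set is a connected component of $\{f=f_M\}$, so distinct modal-sets are disjoint.

We recall the result to be improved. Let $C_{\delta,n}=16\log(2/\delta)\sqrt{d\log n}$, and suppose $f$ has compact support and finitely many modal-sets. Theorem~1 of \cite{JK} states that, with probability at least $1-6\delta$, M-cores estimates each $M$ within Hausdorff distance
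\begin{equation}\label{eq:JK}
R_M(k):=l_M^{-1}\big(8C_{\delta,n}f_M/\sqrt k\big),
\end{equation}
provided $k$ belongs to an admissible range $\mathcal K_M$. All we need about this range is that each $k\in\mathcal K_M$ satisfies
\begin{equation}\label{eq:JKadm}
k\le 2^{-2-2d}\,v_d\,f_M\,n\,\Big(u_M^{-1}\big(f_MC_{\delta,n}/(2\sqrt k)\big)\Big)^d .
\end{equation}

\subsection{Estimating Modal-sets}

An \emph{$h$-cube} is a closed cell of the grid $h\mathbb Z^d$. We use the square root of the histogram, whose noise level $\sigma_h$ does not depend on $f$:
\[
\hg(Q)=\sqrt{\frac{\#\{i:X_i\in Q\}}{nh^d}},\qquad
\sigma_h=\sqrt{\frac{\Lambda}{nh^d}},\qquad
\Lambda=8d\log(2n+1)+4\log(8n).
\]
Define $h_0$ by $\sigma_{h_0}=e^{-\sqrt{\log n}}$, and let $\HH=\{2^jh_0:0\le j\le\lceil\log_2n\rceil\}$. Let $h_1$ be the smallest element of $\HH$ that is at least $h_0\log n$, and put $\tau=\exp(-(\log n)^{1/3})$. Both $h_0$ and $h_1$ are $n^{-1/d+o(1)}$, and $\max\HH\ge1$.

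Two $h_0$-cubes are adjacent if they intersect. We rank them by $\hg$, breaking ties lexicographically. For an $h_0$-cube $Q$, let $\mathcal C_j(Q)$ be the connected component of $Q$ among the cubes with $\hg\ge\hg(Q)-j\sigma_{h_0}$.

\begin{definition}
An $h_0$-cube $Q$ is a {\bf peak} if $\hg(Q)>6\sigma_{h_0}$ and $Q$ ranks highest in $\mathcal C_3(Q)$. Its {\bf window} is the union of the cubes in $\mathcal C_6(Q)$.

For a set $W$ and $h\in\HH$, the {\bf core} $S_h=S_h(W)$ is the union of those $h$-cubes meeting $W$ on which $\hg$ is within $3\sigma_h$ of its maximum over all $h$-cubes meeting $W$.
\end{definition}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
{\bf Algorithm 1} (adaptive cores). For each peak, with window $W$:
\begin{enumerate}
\item For $h\in\HH$, compute $S_h=S_h(W)$ and
\[
\Phi(h)=h+\max_{h'\in\HH,\ h'\le h}e^{-h/h'}\,d_H(S_h,S_{h'}).
\]
\item Let $\hat h$ minimize $\Phi$ over $\{h\in\HH:h\ge h_1,\ d_H(S_h,S_{h_1})\le\tau\}$.
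\item Output $\hM=S_{\hat h}$.
\end{enumerate}}}
\end{center}

The first term of $\Phi$ penalizes grids that are too coarse. On a grid that is too fine, the threshold is low and the core is much wider than $M$. It then widens further on the next few finer grids, and the second term detects this. How many finer grids must be inspected depends on unknown constants. The discount $e^{-h/h'}$ lets us inspect all of them at a bounded cost.

\subsection{Consistency and Adaptation Results}

Near $M$, the noise level on the scale of $f$ is $t_h:=\sqrt{f_M}\,\sigma_h$.

\begin{definition}
A resolution $h\in\HH$ is {\bf admissible} for $M$ if
\[
18\,t_{h_0}\le l_M(r_M/2)\qquad\text{and}\qquad 2\sqrt d\,h\le u_M^{-1}(t_h).
\]
\end{definition}

The admissible resolutions form an initial segment of $\HH$. If $u_M(r)\le cr^\alpha$ for some $c,\alpha>0$, then $h_1$ is admissible for all large $n$, because $t_{h_1}=n^{-o(1)}$.

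\begin{definition}
For $\kappa\ge2$, $M$ is {\bf $\kappa$-balanced} if, for all sufficiently small $t>0$,
\begin{equation}\label{eq:bal}
2\,l_M^{-1}(t)\le u_M^{-1}(\kappa t)\qquad\text{and}\qquad l_M^{-1}(2t)\le\kappa\,u_M^{-1}(t).
\end{equation}
\end{definition}

This holds for some $\kappa$ if $l_M\asymp u_M\asymp r^\alpha$ with any $\alpha>0$. It also holds if $r^\alpha$ is replaced by a regularly varying function of positive index, such as $r^\alpha\log(1/r)$.

\medskip\noindent{\bf Main theorems.} Let $\rho_M$ be the solution, which exists for large $n$, of
\[
n\,\rho^d\,u_M(\rho)^2=f_M\log n .
\]

\begin{theorem}\label{thm:main}
With probability at least $1-1/n$, every modal-set $M$ for which $h_1$ is admissible has an estimate $\hM$ in the output of Algorithm~1 with the following properties.
\begin{enumerate}
\item[(a)] $d_H(M,\hM)\le\frac32\,l_M^{-1}\big(12\sqrt{f_M}\,e^{-\sqrt{\log n}}\big)+\tau$.
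\item[(b)] If $M$ is $\kappa$-balanced and $n\ge n_0$, then
\[
d_H(M,\hM)\ \le\ C\rho_M\ \le\ C\inf_{k\in\mathcal K_M}R_M(k).
\]
\end{enumerate}
In (b), $\delta\in(0,1)$ is arbitrary, $C$ depends only on $d$ and $\kappa$, and $n_0$ depends only on $d,\kappa,f_M$ and the decay bounds. For balanced $M$ and $n\ge n_0$, the admissibility of $h_1$ is automatic.
\end{theorem}

\begin{remark}
If $l_M\asymp u_M\asymp r^{\alpha_M}$, each $M$ is estimated at its own rate $(\log n/n)^{1/(2\alpha_M+d)}$. Part (a) covers unbalanced sets. If $u_M(r)\le cr^\alpha$, then for any $l_M$ the bound in (a) is eventually at most $2R_M(k)$ for the default choice $k\asymp\log^2n$. If $l_M$ is also a power, the bound decays faster than every power of $1/\log n$.
\end{remark}

For H\"older densities the algorithm returns no false modal-sets.

\begin{theorem}\label{thm:prune}
Suppose $f$ is H\"older continuous and has exactly $p<\infty$ modal-sets, which contain all local maximizers of $f$ in $\{f>0\}$. For large $n$, on the event of Theorem~\ref{thm:main}, Algorithm~1 outputs exactly $p$ sets, one for each modal-set.
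\end{theorem}

We turn to optimality. Let $\TT$ be the set of intervals $I=[\alpha,\beta]$ with $0<\alpha\le\beta<\infty$, topologized by their endpoints.

\begin{definition}
A modal-set has {\bf type} $I=[\alpha,\beta]$ with constant $K\ge1$ if $1/K\le f_M\le K$ and we may take $r_M=1/K$, $l_M(r)=r^\beta/K$ and $u_M(r)=Kr^\alpha$.

The class $\PP(I,K)$ consists of the continuous densities supported in $B(0,K)$ with exactly one modal-set $M$, such that $M$ has type $I$ with constant $K$ and $f\le f_M-l_M(r_M)$ outside $B(M,r_M)$.
\end{definition}

These classes grow with $K$, and their members satisfy the assumptions of \cite{JK}. Put
\[
\gamma^*([\alpha,\beta])=\frac{\alpha}{\beta(2\alpha+d)}.
\]

\begin{theorem}\label{thm:minimax}
Let $d\ge2$, $I\in\TT$, and let $K$ be large enough. There are $c,C>0$ such that some estimator has error at most $C(\log n/n)^{\gamma^*(I)}$ with probability at least $1-1/n$, for all $f\in\PP(I,K)$ and large $n$, while
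\[
\liminf_{n\to\infty}\ \inf_{\hM}\ \sup_{f\in\PP(I,K)}
P_f\Big(d_H(M,\hM)\ge c\,(\log n/n)^{\gamma^*(I)}\Big)\ge\frac12 .
\]
\end{theorem}

The upper rate is that of \eqref{eq:JK} at the best $k$. Its optimality was noted in \cite{JK} for $\alpha=\beta=2$, up to logarithms. Taking $\alpha=\beta$ shows that Algorithm~1 adapts to $\alpha$ with no loss in rate.

Call a function $\gamma:\TT\to[0,\infty)$ {\bf attainable} if a single sequence of estimators satisfies
\[
\sup_{f\in\PP(I,K)}P_f\big(d_H(M,\hM)>n^{-\gamma(I)+\eta}\big)\to0
\qquad\text{for all }I\in\TT,\ K\ge1,\ \eta>0 .
\]

\begin{theorem}\label{thm:char}
Let $d\ge2$. An upper semicontinuous $\gamma:\TT\to[0,\infty)$ is attainable if and only if
\begin{equation}\label{eq:cond}
\min\{\gamma(I),\gamma(J)\}\le\gamma^*(I\cup J)\qquad\text{whenever }I\cap J\ne\emptyset .
\end{equation}
Under \eqref{eq:cond} there is also a procedure with one output per peak which, for any continuous density, estimates each modal-set of each type $I$ within $n^{-\gamma(I)+o(1)}$, with probability at least $1-1/n$.
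\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] One estimator attains $\gamma^*$ on all members of a closed family $\mathcal I\subset\TT$ if and only if any two members of $\mathcal I$ are nested or disjoint.
\item[(ii)] The exponent $(\alpha/\beta)^2/(2\alpha+d)$ is attainable simultaneously for all $\alpha\le\beta$.
\item[(iii)] An attainable upper semicontinuous $\gamma$ remains attainable when it is raised to $\gamma^*$ at all types with $\alpha=\beta$.
\end{enumerate}
\end{corollary}

\begin{remark}
In the plane, the types $[1,2]$ and $[2,4]$ have minimax exponents $1/8$ and $1/12$, yet no estimator has exponent above $1/16$ on both. So Theorem~\ref{thm:main}(b) cannot be extended to all modal-sets, by any procedure.

With $k\asymp n^{2\alpha_0/(2\alpha_0+d)}$, the bound \eqref{eq:JK} gives the exponent $\gamma^*([\alpha_0,\beta])$ when $\alpha\ge\alpha_0$, and no guarantee when $\alpha<\alpha_0$. This function, extended by zero, satisfies \eqref{eq:cond}. By (iii), for every such tuning there is an estimator that keeps all these exponents and strictly improves on them whenever $\alpha=\beta\ne\alpha_0$.
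\end{remark}

\section{Analysis Overview}

All upper bounds are deterministic consequences of one event.

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-1/n$, all $h\in\HH$ and all $h$-cubes $Q$ satisfy
\[
\Big|\hg(Q)-\Big(h^{-d}\int_Qf\Big)^{1/2}\Big|\le\sigma_h .
\]
\end{lemma}

Call this event $E$. As in \cite{JK}, we first isolate $M$ and then show that no part of it is lost.

\begin{lemma}[Isolation]\label{lem:iso}
On $E$, if $h_0$ is admissible for $M$, some peak has a window $W_M$ with
\[
B\big(M,\tfrac12u_M^{-1}(t_{h_0})\big)\subset W_M\subset B\big(M,\tfrac34r_M\big).
\]
\end{lemma}

\begin{lemma}[Integrality]\label{lem:int}
On $E$, for every $h$ admissible for $M$, the core $S_h=S_h(W_M)$ satisfies
\begin{equation}\label{eq:sand}
B\big(M,\tfrac12u_M^{-1}(t_h)\big)\subset S_h\subset B\big(M,\tfrac32l_M^{-1}(12t_h)\big).
\end{equation}
If $f\le f_M-l_M(r_M)$ outside $B(M,r_M)$, the same holds for $S_h(\R^d)$.
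\end{lemma}

The left inclusion is what makes adaptation possible. It forces the cores to widen visibly as $h$ decreases. Under balance, the widening over a bounded number of steps exceeds the error of the core we started from, and this gives Theorem~\ref{thm:main}. The speed of widening also distinguishes disjoint types, which gives the sufficiency of \eqref{eq:cond}.

Types that intersect can look the same from outside $M$, and may then differ only inside a small hole of $M$. To prove necessity, we fill such a hole with a network of thin spherical ridges of random heights. Under one prior no ridge reaches the level $f_M$. Under the other, enough ridges reach it to form a connected set that crosses the hole. Matching many moments of the two height distributions makes the priors indistinguishable. Complete proofs are in the appendices.

\section*{Conclusion}

Balanced modal-sets can be estimated at their individual oracle rates without tuning. For general power decay in dimension $d\ge2$, condition \eqref{eq:cond} describes the attainable exponents. Our guarantees are theoretical: the constants $C$ and $n_0$ in Theorem~\ref{thm:main} are large, and Theorem~\ref{thm:char} does not resolve factors $n^{o(1)}$.

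\appendix

\section{Supporting lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem~5.1]{BBL}. For a class of sets with shatter coefficient $\mathbb S$, let $\xi=2\sqrt{(\log\mathbb S(2n)+\log(4/\delta))/n}$, and let $P_n$ be the empirical measure. Each of the bounds
\[
P(A)-P_n(A)\le\xi\sqrt{P(A)},\qquad P_n(A)-P(A)\le\xi\sqrt{P_n(A)}
\]
holds over the whole class with probability at least $1-\delta$. Together they give $|\sqrt{P(A)}-\sqrt{P_n(A)}|\le\xi$. Axis-parallel boxes have $\mathbb S(2n)\le(2n+1)^{2d}$, so $\delta=1/(2n)$ gives $n\xi^2\le\Lambda$. Divide by $h^{d/2}$.
\end{proof}

When $M$ is fixed, write $a=u_M^{-1}$, $b=l_M^{-1}$ and $g=\sqrt{f_M}$. Since $M$ is compact, $d(\cdot,M)$ takes every nonnegative value. Hence $a\le b$ and $l_M\le f_M$. Let $\NN_h$ be the family of $h$-cubes meeting $B(M,a(t_h)/2)$. It is connected, because $M$ is. For admissible $h$, the diameter of an $h$-cube satisfies
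\begin{equation}\label{eq:diam}
\sqrt d\,h\le a(t_h)/2\le b(t_h)/2\le r_M/4 .
\end{equation}

\begin{lemma}\label{lem:cubes}
On $E$, let $h$ be admissible for $M$ and let $Q$ be an $h$-cube.
\begin{enumerate}
\item[(i)] If $Q\in\NN_h$, then $Q\subset B(M,r_M)$ and $\hg(Q)\ge g-2\sigma_h$.
\item[(ii)] If $Q\subset B(M,r_M)$, then $\hg(Q)\le g+\sigma_h$.
\item[(iii)] If $Q\subset B(M,r_M)$ and $\hg(Q)\ge g-j\sigma_h$ with $0\le j\le8$, then $Q\subset B\big(M,\frac32b((2j+2)t_h)\big)$.
\end{enumerate}
If $f\le f_M-l_M(r_M)$ outside $B(M,r_M)$, then (ii) and (iii) hold without the condition $Q\subset B(M,r_M)$.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:diam}, $Q\subset B(M,a(t_h))$. On $Q$ we therefore have $g-\sqrt f\le(f_M-f)/g\le t_h/g=\sigma_h$. Now use $E$.

(ii) We have $f\le f_M$ on $Q$.

(iii) By $E$, some $x\in Q$ has $\sqrt{f(x)}\ge g-(j+1)\sigma_h$. Thus $f_M-f(x)\le2g(j+1)\sigma_h=(2j+2)t_h$, and $d(x,M)\le b((2j+2)t_h)$. Add the diameter of $Q$, using \eqref{eq:diam}.

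Under the additional hypothesis, $f\le f_M$ everywhere. The point $x$ in (iii) then lies in $B(M,r_M)$, because $18t_h<l_M(r_M)$.
\end{proof}

\section{Isolation and Integrality Results}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Write $\sigma=\sigma_{h_0}$. By Lemma~\ref{lem:cubes}(i), $\NN_{h_0}$ lies in one component $\mathcal U$ of the cubes with $\hg\ge g-8\sigma$. By Lemma~\ref{lem:cubes}(iii) and admissibility, a cube of $\mathcal U$ contained in $B(M,r_M)$ is in fact contained in $B(M,\frac34r_M)$. Its neighbors then lie in $B(M,r_M)$ by \eqref{eq:diam}. Induction along paths shows that all cubes of $\mathcal U$ lie in $B(M,\frac34r_M)$. In particular, $\hg\le g+\sigma$ on $\mathcal U$.

Take $Q_1\in\NN_{h_0}$. The threshold $\hg(Q_1)-3\sigma$ lies in $[g-5\sigma,g-2\sigma]$, so $\NN_{h_0}\subset\mathcal C_3(Q_1)\subset\mathcal U$. Let $Q$ rank highest in $\mathcal C_3(Q_1)$. Then $\mathcal C_3(Q)\subset\mathcal C_3(Q_1)$, so $Q$ ranks highest in $\mathcal C_3(Q)$. Also $18g\sigma\le l_M(r_M/2)\le g^2$, so $\hg(Q)\ge g-2\sigma\ge16\sigma$. Hence $Q$ is a peak.

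Finally, $\hg(Q)-6\sigma\in[g-8\sigma,g-5\sigma]$. This gives $\mathcal C_3(Q_1)\subset\mathcal C_6(Q)\subset\mathcal U$, and both inclusions follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
By Lemma~\ref{lem:iso} and \eqref{eq:diam}, the $h$-cubes meeting $W_M$ lie in $B(M,r_M)$. They include $\NN_h$, since $t_h\le t_{h_0}$. By Lemma~\ref{lem:cubes}(i) and (ii), the threshold defining $S_h$ lies in $[g-5\sigma_h,g-2\sigma_h]$. So $S_h$ contains the cubes of $\NN_h$, and Lemma~\ref{lem:cubes}(iii) with $j=5$ gives the right inclusion. For $W=\R^d$, use the last sentence of Lemma~\ref{lem:cubes}.
\end{proof}

\section{Theorem~\ref{thm:main}}

\begin{proof}
Work on $E$, and let $\hM$ be the output for the window $W_M$. By \eqref{eq:sand},
\begin{equation}\label{eq:err}
d_H(S_h,M)\le\tfrac32b(12t_h)\qquad\text{for admissible }h .
\end{equation}
Part (a) follows from this at $h=h_1$, together with $t_{h_1}\le t_{h_0}$ and $d_H(\hM,S_{h_1})\le\tau$.

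For (b), let $p=\log_2\kappa$. The constants $C_1,C_2,C_3$ below depend only on $d$ and $\kappa$. Iterating \eqref{eq:bal} and using $a\le b$, we find $\bar t>0$ such that
\begin{align}
b(At)&\le\kappa A^p\,a(t)&&\text{if }A\ge1,\ At\le\bar t,\label{eq:up}\\
2^jb(t)&\le a(\kappa^jt)&&\text{if }j\in\{1,2,\dots\},\ \kappa^jt\le\bar t.\label{eq:down}
\end{align}
In particular $ct^p\le a(t)\le b(t)\le c't^{1/p}$ for small $t$ and some $c,c'>0$. So for large $n$, $h_1$ is admissible, $\max\HH$ is not, $12t_{h_0}\le\bar t$, and $3b(12t_{h_0})\le\tau$. Let $h_*\ge h_1$ be the largest admissible resolution. By \eqref{eq:err}, $d_H(S_{h_*},S_{h_1})\le\tau$, so $h_*$ is a candidate in step 2 of the algorithm.

\emph{Step 1: $\Phi(h_*)$ is of order $h_*$.} Since $2h_*$ is not admissible, $a(t_{2h_*})<4\sqrt d\,h_*$. For $h\le h_*$ we have $t_h=(2h_*/h)^{d/2}t_{2h_*}$. So \eqref{eq:err} and \eqref{eq:up} give
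\begin{equation}\label{eq:poly}
d_H(S_h,M)\le C_1(h_*/h)^{pd/2}h_* .
\end{equation}
It follows that
\begin{equation}\label{eq:phi}
\Phi(\hat h)\le\Phi(h_*)\le h_*+2C_1h_*\sup_{x\ge1}e^{-x}x^{pd/2}=:C_2h_* .
\end{equation}

\emph{Step 2: the case $\hat h\ge h_*$.} By \eqref{eq:phi}, $\hat h\le C_2h_*$. The term $h'=h_*$ in $\Phi(\hat h)$ then gives $d_H(S_{\hat h},S_{h_*})\le e^{C_2}C_2h_*$. By \eqref{eq:poly}, $d_H(\hM,M)\le(e^{C_2}C_2+C_1)h_*$.

\emph{Step 3: the case $\hat h<h_*$.} Let $C_3$ be the least power of $2$ with $C_3^{d/2}\ge12\kappa^3$, and put $h'=\hat h/C_3$. Since $\hat h\ge h_0\log n$, we have $h'\in\HH$ for large $n$. Both $\hat h$ and $h'$ are admissible. Put $w=b(12t_{\hat h})$. As $t_{h'}\ge12\kappa^3t_{\hat h}$, inequality \eqref{eq:down} gives $a(t_{h'})\ge8w$. By \eqref{eq:sand},
\[
M\subset S_{\hat h}\subset B(M,\tfrac32w)\qquad\text{and}\qquad B(M,4w)\subset S_{h'} .
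\]
A point at distance exactly $4w$ from $M$ shows that $d_H(S_{\hat h},S_{h'})\ge\frac52w$. Therefore
\[
d_H(\hM,M)\le\tfrac32w\le d_H(S_{\hat h},S_{h'})\le e^{C_3}\Phi(\hat h)\le e^{C_3}C_2h_* .
\]

\emph{Step 4: comparison with $\rho_M$ and $R_M(k)$.} Admissibility gives $u_M(h_*)\le t_{h_*}$, that is, $nh_*^du_M(h_*)^2\le f_M\Lambda$. Since $u_M$ is increasing, $h_*\le(\Lambda/\log n)^{1/d}\rho_M$. The factor is bounded in terms of $d$, which proves the first inequality of (b).

For $k\in\mathcal K_M$, put $r=a(f_MC_{\delta,n}/(2\sqrt k))$. By \eqref{eq:JKadm} and $v_d\le2^d$,
\[
n\,r^du_M(r)^2\ge4^dv_d^{-1}f_MC_{\delta,n}^2\ge f_M\log n .
\]
Hence $\rho_M\le r\le R_M(k)$.
\end{proof}

\section{Theorem~\ref{thm:prune}}

\begin{proof}
Work on $E$ and write $\sigma=\sigma_{h_0}$. We may take each $u_M$ to be a multiple of a power, and the sets $B(M,r_M)$ to be disjoint. For large $n$, $h_1$ is then admissible for all $p$ modal-sets, and Lemma~\ref{lem:iso} gives $p$ distinct peaks. We show that there are no others.

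If $Q$ and $Q'$ are peaks and $Q$ ranks higher, then $\mathcal C_3(Q)$ and $\mathcal C_3(Q')$ share no cube. Otherwise $Q$ would belong to $\mathcal C_3(Q')$. So it suffices to show that, for each peak $Q$, $\mathcal C_3(Q)$ contains the family $\NN_{h_0}$ of some modal-set.

The function $\sqrt f$ is H\"older continuous, $h_0=n^{-1/d+o(1)}$ and $\sigma=n^{-o(1)}$. So for large $n$, $\sqrt f$ varies by at most $\sigma$ on each $h_0$-cube. A cube that is adjacent to $\mathcal C_3(Q)$ but not in it has $\hg<\hg(Q)-3\sigma$. On such a cube,
\[
\sqrt f<\hg(Q)-\sigma\le\max_Q\sqrt f .
\]
These cubes cover the boundary of the compact set $\bigcup\mathcal C_3(Q)$. The maximum of $f$ on this set is therefore positive and attained at an interior point, which lies in some modal-set $M$. It follows that $\mathcal C_3(Q)$ contains a cube of the family $\NN_{h_0}$ of $M$, and that $\hg(Q)\le\sqrt{f_M}+\sigma$. By Lemma~\ref{lem:cubes}(i), it contains the whole family.
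\end{proof}

\section{Theorem~\ref{thm:minimax}}

We begin with two reductions, which are also used for Theorem~\ref{thm:char}.

\subsection*{Removing secondary modal-sets}

Call a set or function \emph{definable} if it is first-order definable, with parameters, in the ordered real field with exponentiation. This covers functions built piecewise from distances to semialgebraic sets by finitely many arithmetic operations, real powers, minima and maxima. A definable set has finitely many connected components \cite{Wi,vdD}.

A \emph{depth function of type $[\alpha,\beta]$} with constant $c\in(0,1]$ is a continuous definable $D:\R^d\to[0,1]$, equal to $1$ outside $B(0,2)$, whose zero set $M\subset B(0,1)$ is nonempty and connected, and which satisfies
\begin{equation}\label{eq:depth}
c\,\min\{1,d(x,M)\}^\beta\le D(x)\le c^{-1}d(x,M)^\alpha\qquad\text{for all }x .
\end{equation}
Put $f_D=(1-D)/\int(1-D)$. The integral is bounded above and below by positive constants depending only on $\alpha,c,d$.

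\begin{lemma}\label{lem:single}
For each $I$ and $c$ there is $K$ with the following property. If $D$ is a depth function of type $I$ with constant $c$ and zero set $M$, then $f_D$ is an $L^1$-limit of densities in $\PP(I,K)$ with modal-set $M$.
\end{lemma}

\begin{proof}
Each local minimum value of $D$ is its minimum over a ball with rational center and radius. These values thus form a countable definable set, which must be finite. Each level set of $D$ has finitely many components. So $1-D$ has finitely many modal-sets $N_1,\dots,N_p$ besides $M$, all contained in $B(0,2)$.

Choose $x_i\in N_i$ and a nearest point $y_i\in M$, so that $0<|x_i-y_i|\le3$. For $R\ge1$ put
\[
\psi_i(x)=\frac c2\Big(\frac{|x-y_i|}3\Big)^\beta+R\,d(x,[x_i,y_i]),\qquad D_R=\min\{D,\psi_1,\dots,\psi_p\}.
\]
Then $D_R$ satisfies \eqref{eq:depth} with the same $M$ and with constant $3^{-\beta}c/2$. It equals $1$ outside $B(0,3)$. Since $d\ge2$, $D_R\to D$ almost everywhere as $R\to\infty$, so $f_{D_R}\to f_D$ in $L^1$.

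It remains to exclude a modal-set $N\ne M$ of $1-D_R$. The function $\psi_i$ strictly decreases along the segment from any $x\ne y_i$ to $y_i$, because its second term is convex, nonnegative and zero at $y_i$. So every local minimizer of $D_R$ outside $M$ lies in the open set $U=\{D<\min_i\psi_i\}$, on which $D_R=D$. Hence $N\subset U$, and $N$ is a modal-set of $1-D$, say $N_i$. But $\psi_i(x_i)<D(x_i)$ by \eqref{eq:depth}, so $x_i\notin U$. This is a contradiction.
\end{proof}

Consequently, for each $n$, the probability under $f_D$ that an estimator misses $M$ by a given amount is at most the supremum of that probability over $\PP(I,K)$.

\subsection*{Poisson samples}

In each construction below, all functions $D$ satisfy $\int(1-D)\ge Z_0$ for a fixed $Z_0>0$. Put $\lambda=2n/Z_0$, and let $\Pi_D$ be the law of the Poisson process with intensity $\lambda(1-D)$. It has at least $n$ points with probability $1-o(1)$, uniformly in $D$. In that case, $n$ of its points chosen at random form an i.i.d.\ sample from $f_D$. So if two mixtures of the laws $\Pi_D$ are at total variation distance $o(1)$, the same is true of the corresponding mixtures of $n$-samples.

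Suppose $D$ and $D'$ differ from $D_0$ only where $D_0\le\frac12$, and let $L_D=d\Pi_D/d\Pi_{D_0}$. The exponential formula for Poisson processes gives
\begin{equation}\label{eq:LR}
\int L_DL_{D'}\,d\Pi_{D_0}=\exp\Big(\lambda\int\frac{(D-D_0)(D'-D_0)}{1-D_0}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the upper bound, let $h$ be the largest element of $\HH$ below $c_1(\log n/n)^{1/(2\alpha+d)}$. If $c_1=c_1(I,K,d)$ is small, $h$ is admissible for large $n$. Apply Lemma~\ref{lem:int} to $S_h(\R^d)$.

For the lower bound, let $c_0>0$ be small and put
\[
h=(c_0\log n/n)^{1/(2\alpha+d)},\qquad\epsilon=h^\alpha,\qquad\rho=\epsilon^{1/\beta}.
\]
We construct two priors on depth functions whose zero sets are at least $\rho/3$ apart in Hausdorff distance.

\emph{Case $\alpha=\beta$.} Let $\ZZ$ be a maximal $3h$-separated subset of $B(0,\frac12)$. Put $M_\circ=B(0,1)$ and $M_z=M_\circ\setminus\{x:|x-z|<h\}$ for $z\in\ZZ$. Let $D_0$ and $D^z$ be $\min\{1,d(\cdot,M)\}^\alpha$ for $M=M_\circ$ and $M=M_z$ respectively. One prior is the point mass at $D_0$, and the other is uniform on the $D^z$. Here $d_H(M_\circ,M_z)=h=\rho$.

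\emph{Case $\alpha<\beta$.} Now $h/\rho$ decays polynomially in $n$. Put $D_0(x)=\min\{1,\max\{\rho,|x|\}\}^\beta$. For $|z|\le\rho/2$, let $D^z(x)=|x-z|^\alpha$ on $B(z,h)$ and $D^z=D_0$ elsewhere. We have $|x-z|\le2\max\{\rho,|x|\}$ for all $x$, and $|x|\le2|x-z|$ when $|x|\ge\rho$. So $D^z$ is a depth function with zero set $\{z\}$ and constant $2^{-\beta}$. The two priors draw $z$ uniformly from maximal $3h$-separated subsets $\ZZ$ of the two balls $B(\pm\frac\rho3e_1,\frac\rho6)$.

In both cases $|\ZZ|\ge n^{c'}$ for large $n$, where $c'>0$ does not depend on $c_0$. The differences $D^z-D_0$, $z\in\ZZ$, are bounded by $\epsilon$ and supported on the disjoint balls $B(z,h)$. By \eqref{eq:LR},
\[
\chi^2\Big(\frac1{|\ZZ|}\sum_{z\in\ZZ}\Pi_{D^z},\ \Pi_{D_0}\Big)\le\frac{\exp(2\lambda v_dh^d\epsilon^2)}{|\ZZ|}\le n^{4v_dc_0/Z_0-c'},
\]
which tends to $0$ for small $c_0$. The two priors therefore give sample laws at total variation distance $o(1)$. An estimate with error below $\rho/6$ identifies the prior. So under one of the priors the error is at least $\rho/6$ with probability at least $\frac12-o(1)$. Lemma~\ref{lem:single} completes the proof.
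\end{proof}

\section{Theorem~\ref{thm:char}}

\subsection*{Sufficiency}

Assume \eqref{eq:cond}. Taking $I=J$ shows that $\gamma\le\gamma^*\le1/d$. Fix an integer $m$, and let $\TT_m$ be the compact set of types contained in $[1/m,m]$. For $I=[\alpha,\beta]$, put $\HH_I=\{h\in\HH:h\le n^{-1/(2\alpha+d)}\}$.

Let $M$ have type $I\in\TT_m$ with constant $m$. We use the cores $S_h(\R^d)$ for the classes $\PP(I,m)$. For the last assertion of the theorem, we run the same rule in every window and consider $S_h(W_M)$. Since $\Lambda\to\infty$, once $n$ is large in terms of $m$ and $d$, the set $\HH_I$ contains $h_0$ and all its elements are admissible. By Lemma~\ref{lem:int}, there is $L=L(m)$ such that, on $E$,
\begin{equation}\label{eq:wit}
B\big(M,\sigma_h^{1/\alpha}/L\big)\subset S_h\subset B\big(M,L\sigma_h^{1/\beta}\big)\qquad\text{for all }h\in\HH_I .
\end{equation}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
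{\bf Algorithm 2} (given $\gamma$ and $m$). Accept $J=[\alpha',\beta']\in\TT_m$ if some nonempty compact set $N$, called a witness, satisfies
\[
B\big(N,\sigma_h^{1/\alpha'}/L\big)\subset S_h\subset B\big(N,L\sigma_h^{1/\beta'}\big)\qquad\text{for all }h\in\HH_J .
\]
Choose an accepted $J$ for which $\gamma(J)$ is within $1/n$ of its supremum over accepted types, and output a witness for $J$. If no type is accepted, output $\{0\}$.}}
\end{center}

The cores depend on the data only through cube counts, which take countably many values. So any fixed way of making these choices is measurable.

We claim that for each $\eta>0$ and all $n$ large in terms of $m,\eta,d,\gamma$, the output satisfies $d_H(M,N)\le n^{-\gamma(I)+\eta}$ on $E$, uniformly over $I\in\TT_m$ and all such $M$. Suppose not. Then the bound fails along a sequence $n\to\infty$, with true types $I_n$, modal-sets $M_n$, selected types $J_n$ and outputs $N_n$. By \eqref{eq:wit}, $I_n$ is accepted, so $\gamma(J_n)\ge\gamma(I_n)-1/n$. Pass to a subsequence along which
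\[
I_n\to I=[\alpha,\beta],\qquad J_n\to J=[\alpha',\beta'],\qquad\gamma(I_n)\to\gamma_\infty .
\]
Upper semicontinuity gives $\min\{\gamma(I),\gamma(J)\}\ge\gamma_\infty$.

Put $\underline\alpha=\min\{\alpha,\alpha'\}$ and $\overline\beta=\max\{\beta,\beta'\}$. The largest $h\in\HH_{I_n}\cap\HH_{J_n}$ has $\sigma_h=n^{-\underline\alpha/(2\underline\alpha+d)+o(1)}$. The core $S_h$ contains both $M_n$ and $N_n$, and lies within $L\sigma_h^{1/\overline\beta+o(1)}$ of each. Hence
\begin{equation}\label{eq:hull}
d_H(M_n,N_n)\le n^{-\gamma^*([\underline\alpha,\overline\beta])+o(1)} .
\end{equation}

Next use the inclusions at $h_0$, with $\sigma=\sigma_{h_0}$. For compact $N\neq\emptyset$, $B(N,r)\subset B(N,r')$ implies $r\le r'$. Therefore
\[
\sigma^{1/\alpha'+o(1)}/L\le L\sigma^{1/\beta+o(1)}+d_H(M_n,N_n).
\]
Since $\sigma=e^{-\sqrt{\log n}}$, the last term is smaller than every power of $\sigma$ by \eqref{eq:hull}. So $\alpha'\le\beta$, and by symmetry $\alpha\le\beta'$. Thus $I$ and $J$ intersect, and $[\underline\alpha,\overline\beta]=I\cup J$. Now \eqref{eq:cond} and \eqref{eq:hull} give $d_H(M_n,N_n)\le n^{-\gamma_\infty+o(1)}$, a contradiction. This proves the claim.

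Choose $n_1<n_2<\cdots$ such that the claim for $m$ and $\eta=1/m$ holds when $n\ge n_m$. At sample size $n$, run Algorithm~2 with the largest $m$ such that $n_m\le n$. This $m$ tends to infinity, so every fixed $I$ and $K$ are eventually covered. \qed

\subsection*{Necessity}

Let $\gamma$ be attainable. Theorem~\ref{thm:minimax} gives $\gamma\le\gamma^*$, which proves \eqref{eq:cond} for nested intervals. It remains to consider
\[
I=[\alpha,\beta],\qquad J=[\alpha',\beta'],\qquad\alpha<\alpha'\le\beta<\beta' .
\]
Suppose \eqref{eq:cond} fails for this pair. Then we can choose $s$ with
\begin{equation}\label{eq:s}
s>\frac\alpha{2\alpha+d}\qquad\text{and}\qquad\frac s{\beta'}<\min\{\gamma(I),\gamma(J)\}.
\end{equation}
Put
\[
\epsilon=n^{-s},\qquad h=\epsilon^{1/\alpha},\qquad\rho=\epsilon^{1/\beta'},\qquad m=\lceil\log^2n\rceil,\qquad\ell=3mh .
\]
Since $\alpha<\beta<\beta'$, we have $\ell^\beta=o(\epsilon)$ and $\ell=o(\rho)$. Throughout, $n$ is large and $q\ge2$ is a fixed integer, chosen in Step 4.

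\emph{Step 1: a network of spheres.} Let $A=\{x:\rho\le|x|\le1\}$, which is connected since $d\ge2$. Let $\ZZ=\ell\mathbb Z^d\cap[-2\rho,2\rho]^d$. Around each $z\in\ZZ$ place the $m$ spheres of radii $\ell+3ih$, $1\le i\le m$. Call this family of spheres $\mathcal S$. All of them lie in $B(0,1)$, and they have two further properties.
\begin{itemize}
\item Two spheres with centers at distance $\ell$ intersect, since their radii lie in $(\ell,2\ell]$ and $d\ge2$.
\item Each point is within $h$ of at most $7^d$ spheres. Indeed, only centers within $3\ell$ of the point matter, and each contributes at most one sphere.
\end{itemize}
For $T\subset\mathcal S$, define the continuous function
\[
D_T(x)=\begin{cases}
\min\big\{d(x,A)^\beta,\ \epsilon,\ \min_{\Sigma\in T}d(x,\Sigma)^\alpha\big\},&|x|\le1,\\[2pt]
\min\{1,|x|-1\}^\beta,&|x|>1.
\end{cases}
\]
For $\theta\in\{0,\frac1q,\dots,1\}^{\mathcal S}$, put
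\[
D_\theta=\sum_{T\subset\mathcal S}\ \prod_{\Sigma\in T}\theta_\Sigma\prod_{\Sigma\notin T}(1-\theta_\Sigma)\ D_T .
\]
This is the mean of $D_T$ when each $\Sigma$ joins $T$ independently with probability $\theta_\Sigma$. It is continuous, definable, and affine in each coordinate of $\theta$. It vanishes on $A$, so we may take $Z_0=v_d/2$.

Let $T(\theta)=\{\Sigma:\theta_\Sigma=1\}$. The random set $T$ always contains $T(\theta)$. Only spheres within $h$ of $x$ affect $D_T(x)$, and with probability at least $q^{-7^d}$, none of these belongs to $T\setminus T(\theta)$. Hence
\begin{equation}\label{eq:comp}
q^{-7^d}D_{T(\theta)}\le D_\theta\le D_{T(\theta)} .
\end{equation}
The zero set of $D_\theta$ is therefore $M_\theta=A\cup\bigcup_{\Sigma\in T(\theta)}\Sigma$.

\emph{Step 2: two priors.} Let $V$ be binomial with parameters $q$ and $\frac12$. Let $\nu_0$ and $\nu_1$ be the laws of $1-V/q$ given that $V$ is odd and even, respectively. Every polynomial $P$ of degree below $q$ satisfies $\sum_v(-1)^v\binom qvP(v)=0$. So $\nu_0$ and $\nu_1$ have the same moments of orders below $q$. On the other hand, $\nu_0(\{1\})=0$ and $\nu_1(\{1\})=2^{1-q}$. Under prior $i\in\{0,1\}$, the coordinates of $\theta$ are independent with law $\nu_i$.

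\emph{Step 3: the types.} Under prior $0$, $T(\theta)=\emptyset$ and $M_\theta=A$. For $|x|\le1$ we have $d(x,A)^{\beta'}\le\rho^{\beta'}=\epsilon$. Since $\alpha'\le\beta\le\beta'$, it follows that
\[
\min\{1,d(x,A)\}^{\beta'}\le D_\emptyset(x)\le d(x,A)^{\alpha'}\qquad\text{for all }x .
\]
By \eqref{eq:comp}, $D_\theta$ is a depth function of type $J$ with constant $q^{-7^d}$. Also $d(0,M_\theta)=\rho$.

Under prior $1$, every center has a sphere in $T(\theta)$, except with probability at most $|\ZZ|(1-2^{1-q})^m=o(1)$. Suppose this holds. The spheres of $T(\theta)$ then have connected union, by the first property in Step 1. Those with $|z|\ge2\rho-\ell$ lie in $A$, so $M_\theta$ is connected. Every $x\in B(0,1)$ is within $(\sqrt d+2)\ell$ of $M_\theta$, so $d(x,M_\theta)^\beta\le\epsilon$ there. Since $\alpha\le\beta$, it follows that
\[
\min\{1,d(x,M_\theta)\}^\beta\le D_{T(\theta)}(x)\le d(x,M_\theta)^\alpha\qquad\text{for all }x .
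\]
By \eqref{eq:comp}, $D_\theta$ is a depth function of type $I$ with constant $q^{-7^d}$. Also $d(0,M_\theta)\le2\ell=o(\rho)$.

\emph{Step 4: the priors are indistinguishable.} Fix a sphere $\Sigma$ and all coordinates of $\theta$ except $y=\theta_\Sigma$. Then $D_\theta=D_0-y\Delta$, where $D_0$ corresponds to $y=0$ and $0\le\Delta\le\epsilon$. The function $\Delta$ vanishes outside a ball of radius $3\ell$ inside $B(0,1)$, on which $D_0\le\epsilon$. Hence
\[
\mu:=\lambda\int\frac{\Delta^2}{1-D_0}\ \le\ \bar\mu:=2\lambda v_d(3\ell)^d\epsilon^2=n^{1-s(2+d/\alpha)+o(1)} .
\]
By \eqref{eq:s}, $\bar\mu$ decays polynomially in $n$. Let $L_y$ be the likelihood ratio of $\Pi_{D_0-y\Delta}$ with respect to $\Pi_{D_0}$. By \eqref{eq:LR}, $\int L_yL_{y'}\,d\Pi_{D_0}=e^{\mu yy'}$. Therefore
\[
\int\Big(\int L_y\,d(\nu_0-\nu_1)(y)\Big)^2d\Pi_{D_0}
=\sum_{j\ge q}\frac{\mu^j}{j!}\Big(\int y^j\,d(\nu_0-\nu_1)(y)\Big)^2\le\bar\mu^{\,q}.
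\]
So replacing $\nu_0$ by $\nu_1$ in one coordinate changes the Poisson mixture by at most $\bar\mu^{q/2}$ in total variation. This holds for all values of the other coordinates, and hence after averaging over them. Changing one coordinate at a time, we find that the two mixtures are at distance at most $|\mathcal S|\,\bar\mu^{q/2}$. Here $|\mathcal S|\le n^{sd/\alpha+o(1)}$, and neither $|\mathcal S|$ nor $\bar\mu$ depends on $q$. A sufficiently large fixed $q$ makes the distance $o(1)$. The same then holds for the two mixtures of $n$-samples.

\emph{Step 5: conclusion.} By attainability, \eqref{eq:s}, Step 3 and Lemma~\ref{lem:single}, the estimator satisfies $d_H(M_\theta,\hM)\le\rho/4$ with probability tending to $1$ under both priors. The event $\{d(0,\hM)>\rho/2\}$ then has probability tending to $1$ under prior $0$ and to $0$ under prior $1$. This contradicts Step 4. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
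Any $\gamma\le\gamma^*$ satisfies \eqref{eq:cond} on nested pairs, so only pairs with $\alpha<\alpha'\le\beta<\beta'$ need checking.

(i) Apply Theorem~\ref{thm:char} to the upper semicontinuous function $\gamma^*\mathbf 1_{\mathcal I}$. Enlarging an interval strictly decreases $\gamma^*$. So \eqref{eq:cond} fails exactly when $\mathcal I$ contains such a pair.

(ii) For this $\gamma$ and such a pair, $\alpha'\le\beta$ and $\alpha<\alpha'$ give
\[
\gamma^*(I\cup J)=\frac{\alpha}{\beta'(2\alpha+d)}\ge\frac\alpha\beta\cdot\frac{\alpha'}{\beta'}\cdot\frac1{2\alpha+d}\ge\sqrt{\gamma(I)\gamma(J)}\ge\min\{\gamma(I),\gamma(J)\}.
\]

(iii) The function $\max\{\gamma,\gamma^*\mathbf 1_{\{\alpha=\beta\}}\}$ is upper semicontinuous and at most $\gamma^*$. It agrees with $\gamma$ on both members of any such pair, since neither is a single point.
\end{proof}

\end{document}
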